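# Variance-Adaptive Tsallis-INF for Decoupled Exploration and Exploitation in Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-armed bandits with decoupled exploration and exploitation, where in each round the learner plays one of $K$ arms and observes an arm chosen separately. The published best of both worlds guarantees for this problem are time-independent in the stochastic regime, but they depend on the losses only through the gaps $\Delta_i$. We give an algorithm that also adapts to the unknown variance $\sigma_i^2$ of every arm. In the stochastic regime with a unique best arm $i^*$, its regret at every horizon is

$$O\Big(K+\sum_{i\ne i^*}\frac{\sigma_i^2}{\Delta_i}+\frac{\sigma_{i^*}^2}{\Delta_{\min}}\Big).$$

Up to a constant, this is never larger than the bounds of Rouyer and Seldin (2020) and Jin et al. (2023), and it can be smaller by an unbounded factor. For every vector of variances, it is minimax optimal over the instances with a given lower bound on the gaps. The guarantee extends to stochastically constrained adversaries. In the adversarial regime the same algorithm has the optimal $O(\sqrt{KT})$ regret, together with small-loss, quadratic variation and path-length bounds that contain no $\log T$ factor.

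**Keywords:** Multi-armed Bandits, Decoupled Exploration and Exploitation, Variance Adaptivity, Best of Both Worlds

## 1. Introduction

In a multi-armed bandit problem, a learner can find out about an arm only by playing it, so information is paid for in regret. Avner et al. (2012) proposed a model that removes this link. In each round the learner names two arms. It suffers the loss of the first without seeing it, and it sees the loss of the second at no cost. Observations are still limited to one per round, and the question becomes where to spend them.

Against an adversary, decoupling does not change the minimax regret, which remains of order $\sqrt{KT}$ (Avner et al., 2012). With stochastic losses it makes bounded regret possible. Rouyer and Seldin (2020) showed that a single algorithm, Decoupled-Tsallis-INF, does well in both regimes. It has $O(\sqrt{KT})$ adversarial regret and, when the best arm is unique, stochastic regret

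$$O\Big(\sqrt{\tfrac{K}{\Delta_{\min}}\textstyle\sum_{i\neq i^*}\tfrac1{\Delta_i}}\Big).$$

They conjectured that $\sum_{i\ne i^*}1/\Delta_i$ is attainable. Jin et al. (2023) sharpened the bound for the same algorithm to $O\big(K+\sqrt{K\sum_{i:\Delta_i>0}\Delta_i^{-2}}\big)$ and removed the uniqueness assumption. To our knowledge this is the best published guarantee. Kim et al. (2026) obtained $O(K/\Delta_{\min})$ with a computationally cheaper algorithm based on perturbations.

When all gaps equal $\Delta$, these bounds are of order $K/\Delta$, and no bound in terms of the gaps alone can be smaller. Yet a small gap is hard to resolve only if the losses are noisy. An arm with nearly constant loss needs few observations, and the observations saved can go to noisier arms.

Variance has long been exploited in ordinary bandits. UCB-V has regret $O(\sum_{i:\Delta_i>0}(\sigma_i^2/\Delta_i+1)\log T)$ (Audibert et al., 2009), and Ito et al. (2022) combined a bound of this form with adversarial robustness. There are also adversarial bounds in terms of the loss of the best arm, the quadratic variation and the path length (Wei and Luo, 2018; Bubeck et al., 2018; Ito, 2021; Nguyen et al., 2025; Zhang, 2026). These algorithms can be run in the decoupled model, but their stochastic guarantees grow with $T$. We obtain variance adaptivity and time independence together. Our contributions are as follows.

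- We propose a Follow the Regularized Leader (FTRL) algorithm in which estimated variances shape both the regularizer and the exploration distribution. Its only input is $K$.
- In the stochastic regime with a unique best arm, we prove the regret bound $O(K+\sum_{i\ne i^*}\sigma_i^2/\Delta_i+\sigma_{i^*}^2/\Delta_{\min})$. It has no logarithmic factors.
- We extend the bound to stochastically constrained adversaries, with a term that measures the fluctuation of the loss distributions. Even with the worst-case value of this term the regret is $O(\sum_{i\ne i^*}1/\Delta_i)$.
- We prove a lower bound showing that, for every vector of variances, the minimax regret over instances with gaps at least $\Delta$ is $\Theta(K+\sum_i\sigma_i^2/\Delta)$ at large horizons.
- In the adversarial regime we keep the $O(\sqrt{KT})$ bound and add three data-dependent bounds.

As in Rouyer and Seldin (2020), the time-independent bounds require a unique best arm. We do not improve on the time-independent bound of Jin et al. (2023) when there are ties. Our numerical constants are large and we have not optimized them.

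Section 2 defines the problem and Section 3 describes the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 lists open questions. The lemmas are proved in the appendices.

## 2. Problem Setting and Notation

There are $K\ge2$ arms and rounds $t=1,2,\dots$. Let $\mathcal F_t$ denote the full history before round $t$, and let $\mathbb E_t$ and $\mathrm{Var}_t$ denote expectation and variance given $\mathcal F_t$. In round $t$ the environment draws $\ell_t\in[0,1]^K$ and the learner draws arms $A_t$ and $B_t$. Given $\mathcal F_t$, the pair $(A_t,B_t)$ is independent of $\ell_t$. The learner suffers $\ell_{t,A_t}$ and observes only $\ell_{t,B_t}$. The pseudo-regret is

$$\mathcal R_T=\max_i\ \mathbb E\Big[\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,i})\Big].$$

In the *adversarial* regime the law of $\ell_t$ may depend on $\mathcal F_t$ in any way. In the *stochastic* regime the loss vectors are i.i.d. In the *stochastically constrained adversarial* regime (Wei and Luo, 2018), there are an arm $i^*$ and constants $\Delta_i\ge0$ such that $\mathbb E_t[\ell_{t,i}-\ell_{t,i^*}]=\Delta_i$ for all $t$ and $i$.

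Our results use two conditions. The first concerns the gaps. Let $p_t$ be the conditional distribution of $A_t$. The *self-bounding condition* (Zimmert and Seldin, 2021) requires an arm $i^*$, numbers $\Delta_i\in(0,1]$ for $i\neq i^*$, and $C\ge0$ such that

$$\mathcal R_T\ \ge\ \sum_{t=1}^T\sum_{i\ne i^*}\Delta_i\,\mathbb E[p_{t,i}]-C.\tag{1}$$

It holds with $C=0$ in the stochastic and stochastically constrained regimes when the best arm is unique. We write $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$.

The second condition concerns the noise. It requires constants $\mu_i\in[0,1]$, $\sigma_i\ge0$ and $\rho\ge0$ such that, almost surely for all $t$ and $i$,

$$\sigma_i^2\le \mathrm{Var}_t(\ell_{t,i})\qquad\text{and}\qquad \mathbb E_t\big[(\ell_{t,i}-\mu_i)^2\big]\le v_i:=2\sigma_i^2+\rho^2.\tag{2}$$

The parameter $\rho$ measures non-stationarity, as three cases illustrate.

- In the stochastic regime, (2) holds with the true means and variances and $\rho=0$.
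- If the variances are fixed and an adversary shifts the means by at most $\rho$, then (2) holds with that $\rho$.
- Every environment satisfies (2) with $\mu_i=\rho=1/2$ and $\sigma_i=0$.

The learner knows none of these parameters. The notation $O(\cdot)$ hides universal constants only, and $\Delta^{K-1}$ is the probability simplex.

## 3. Adapting to the Variances in the Follow the Regularized Leader Framework

Let $g(y)=(y(1-y))^{2/3}$ and $f(y)=-y\ln y/\ln K$. We use the regularizer

$$\Psi_t(p)=-\sum_{i=1}^K\big(\beta_{t,i}\,g(p_i)+S_t\,f(p_i)\big).$$

The function $g$ is a symmetrized Tsallis entropy with the power $2/3$ chosen by Rouyer and Seldin (2020). Regularizing $1-p_i$ along with $p_i$ is an idea of Zimmert et al. (2019), which Ito et al. (2022) applied to variance bounds. We write $g_{t,i}=g(p_{t,i})$.

To motivate the design, suppose the variances were known and $B_t$ were drawn from $q_t$. The stability term of round $t$ would be about $\sum_i \sigma_i^2g_{t,i}^2/(\beta_{t,i}q_{t,i})$. Take $\beta_{t,i}=\gamma_t\sigma_i^{2/3}$ and $q_{t,i}=\sigma_i^{2/3}g_{t,i}/W_t$, where $W_t$ is the normalizing constant. The stability then equals $W_t^2/\gamma_t$, and the penalty is about $(\gamma_{t+1}-\gamma_t)W_t$. The two agree when $\gamma_{t+1}-\gamma_t=W_t/\gamma_t$.

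We estimate $\sigma_i^{2/3}$ by a stopping rule in the spirit of Dagum et al. (2000). Let $Y_{i,1},Y_{i,2},\dots$ be the observed losses of arm $i$, and set $Y_{i,0}=0$. Define

$$N_i=\min\Big\{n:\sum_{k=1}^n(Y_{i,k}-Y_{i,k-1})^2\ge9\Big\},\qquad w_{t,i}=N_i^{-1/3}\,\mathbb 1\{t\ge\tau_i\},$$

where $\tau_i$ is the round after the $N_i$-th observation of arm $i$. If the threshold is never reached, then $N_i=\tau_i=\infty$. The weight $w_{t,i}\in[0,1]$ is known at the start of round $t$.

Let $G_t=\sum_i g_{t,i}$ and $W_t=\sum_iw_{t,i}g_{t,i}$. The exploration distribution and the stability coefficients are

$$q_{t,i}=\frac14\Big(\frac1K+p_{t,i}+\frac{g_{t,i}}{G_t}+\frac{w_{t,i}g_{t,i}}{W_t}\Big),\qquad \kappa_{t,i}=\frac1{q_{t,i}^2}\Big(\frac{\beta_{t,i}}{g_{t,i}^2}+\frac{S_t}{p_{t,i}\ln K}\Big)^{-1}.\tag{3}$$

If $W_t=0$, the last term of $q_{t,i}$ is replaced by $1/K$.

> **Algorithm 1: Variance-Adaptive Decoupled-Tsallis-INF**
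>
> **Initialize:** $\tilde L_0=m_1=\mathbf 0$, $\ S_1=200K$, $\ \beta_{1,i}=200K^{2/3}$, $\ \gamma_1=K^{1/3}$, $\ P_1=0$.
>
> **For** $t=1,2,\dots$
>
> 1. Compute $p_t=\arg\min_{p\in\Delta^{K-1}}\{\langle p,\tilde L_{t-1}+m_t\rangle+\Psi_t(p)\}$, and then $q_t$ and $\kappa_t$ by (3).
> 2. Play $A_t\sim p_t$. Observe $B_t\sim q_t$ and set $e_t=\ell_{t,B_t}-m_{t,B_t}$.
> 3. Set $\tilde\ell_{t,i}=m_{t,i}+\mathbb 1\{B_t=i\}\,e_t/q_{t,i}$ and $\tilde L_t=\tilde L_{t-1}+\tilde\ell_t$.
> 4. Set $\lambda_t=S_t\kappa_{t,B_t}/(32K)$ and $m_{t+1,i}=m_{t,i}+\mathbb 1\{B_t=i\}\,\lambda_te_t$.
> 5. Set $s_t=\kappa_{t,B_t}e_t^2$ and $S_{t+1}=S_t+s_t$.
> 6. Set $\zeta_t=\mathbb 1\{P_t\le S_t\}\,W_t/\gamma_t$, $\ \gamma_{t+1}=\gamma_t+\zeta_t$ and $P_{t+1}=P_t+\zeta_tW_t$.
> 7. Set $\beta_{t+1,i}=\beta_{t,i}+s_t/G_t+\zeta_tw_{t,i}$.

Since $g$ has infinite slope at $0$, all coordinates of $p_t$ lie in $(0,1)$, so (3) is well defined.

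The quantity $s_t$ is the realized stability of round $t$, and $P_t$ is the penalty spent on the variance-weighted part of the regularizer. We call round $t$ *open* if $P_t\le S_t$ and *closed* otherwise. Spending stops in closed rounds, so misleading variance estimates do no harm against an adversary.

Several components are borrowed. The predictions $m_t$ enter through optimistic FTRL (Rakhlin and Sridharan, 2013) and are learned by gradient steps, as in Ito (2021). The use of cumulative stability as an inverse learning rate comes from de Rooij et al. (2014), and the test $P_t\le S_t$ resembles their FlipFlop rule. The increments of $\beta_t$ follow the stability-penalty matching principle (Ito et al., 2024; Nguyen et al., 2025).

For the analysis we name the part of $\beta_{t,i}$ that is common to all arms. Let $b_1=200K^{2/3}$ and $b_{t+1}=b_t+s_t/G_t$.

**Lemma 1** *In every environment, for all $t$ and $i$:*

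1. *$W_t\le G_t\le K^{1/3}$ and $\beta_{t,i}\ge b_t\ge S_tK^{-1/3}$.*
2. *$\kappa_{t,i}\le16K/S_t\le1$. Consequently $\lambda_t\le1/2$, $m_t\in[0,1]^K$ and $s_t\le1$.*
3. *$S_tq_{t,i}\kappa_{t,i}\le4\min\{Kp_{t,i},\ln K\}$.*
4. *$s_t/G_t\le1$ and $\zeta_t\le1$. Consequently $b_{t+1}\le2b_t$ and $\gamma_{t+1}\le2\gamma_t$.*
5. *$P_t\le2S_t$ and $b_t\ge(K/t)^{1/3}\gamma_t$.*

The next lemma reduces the analysis to bounding a single quantity.

**Lemma 2** *In every environment, $\mathcal R_T\le19\,\mathbb E[S_{T+1}]$.*

Both lemmas are proved in Appendix B.

## 4. Main Results

We begin with the adversarial regime. Define the loss of the best arm, the quadratic variation and the path length by

$$L^*=\min_i\mathbb E\sum_{t=1}^T\ell_{t,i},\qquad Q=\min_{u\in[0,1]^K}\mathbb E\sum_{t=1}^T\|\ell_t-u\|_2^2,\qquad \Lambda=\mathbb E\sum_{t=1}^{T-1}\|\ell_{t+1}-\ell_t\|_1.$$

**Theorem 3** *In the adversarial regime, for every $T$, Algorithm 1 satisfies $\mathcal R_T=O(\sqrt{KT})$ and*

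$$\mathcal R_T=O\Big(K+\sqrt{\min\{KL^*,\ Q\ln K,\ K\Lambda\}}\Big).$$

The proof is in Section 5.1. These rates have counterparts in ordinary bandits. For example, Bubeck et al. (2018) obtain $O(\sqrt{Q\ln K}+K\ln^2T)$ when $Q$ is known, and Zhang (2026) obtains the leading term $\sqrt{KL^*}$ together with logarithmic stochastic regret. Here they hold alongside the following theorem, which is our main result.

**Theorem 4** *Suppose that (2) holds, and let $n_i=\mathbb E\sum_{t=1}^Tp_{t,i}(1-p_{t,i})$. For every $T$, Algorithm 1 satisfies*

$$\mathcal R_T=O\Big(K+\sum_{i=1}^K\sqrt{v_in_i}\Big).\tag{4}$$

*In particular, $\mathcal R_T=O\big(K+\sqrt{T\sum_iv_i}\big)$. If (1) also holds, then*

$$\mathcal R_T=O\big(K+H+\sqrt{CH}\big),\qquad\text{where}\quad H=\sum_{i\ne i^*}\frac{v_i}{\Delta_i}+\frac{v_{i^*}}{\Delta_{\min}}.$$

The proof is in Section 5.2. Substituting the cases listed after (2) gives the following summary.

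**Corollary 5** *Without knowing the regime or the horizon, Algorithm 1 has regret $O(\sqrt{KT})$ in the adversarial regime and regret*

$$O\Big(K+\sum_{i\ne i^*}\frac{\sigma_i^2}{\Delta_i}+\frac{\sigma_{i^*}^2}{\Delta_{\min}}\Big)\tag{5}$$

*in the stochastic regime with variances $\sigma_i^2$ and a unique best arm. In the stochastically constrained adversarial regime with a unique best arm, (5) holds with each $\sigma_i^2$ replaced by $\sigma_i^2+\rho^2$, for any parameters satisfying (2). In particular, the regret in that regime is always $O(\sum_{i\ne i^*}1/\Delta_i)$.*

The last statement uses $K\le2\sum_{i\ne i^*}1/\Delta_i$. Since

$$\sum_{i\ne i^*}\frac1{\Delta_i}\ \le\ \sqrt{K\sum_{i\ne i^*}\frac1{\Delta_i^2}}\ \le\ \sqrt{\frac K{\Delta_{\min}}\sum_{i\ne i^*}\frac1{\Delta_i}},$$

the corollary implies, up to constants, the bounds of Rouyer and Seldin (2020) and, for a unique best arm, those of Jin et al. (2023).

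The gain can be large. Suppose all gaps equal $\Delta$, so that the earlier bounds are of order $K/\Delta$. If the losses are Bernoulli with means $O(\Delta)$, then (5) is $O(K)$, however small $\Delta$ is. If a constant number of arms have constant variance and the others have variance $O(\Delta)$, then (5) is $O(K+1/\Delta)$. A bound in terms of the largest variance would miss this second improvement.

A better analysis of Decoupled-Tsallis-INF cannot give (5). Take two arms with deterministic losses $0$ and $\Delta$. With power $2/3$, that algorithm has learning rate $\eta_t\le2/\sqrt t$, loss estimates with $\tilde L_{t-1,1}=0$ and $\mathbb E[\tilde L_{t-1,2}]\le t\Delta$, and optimality condition

$$p_{t,2}^{-1/3}=p_{t,1}^{-1/3}+\eta_t\tilde L_{t-1,2}/3.$$

For $t\le\Delta^{-2}$, Markov's inequality gives $\eta_t\tilde L_{t-1,2}\le4$ with probability at least $1/2$. On that event $p_{t,2}\ge1/27$, because $p_{t,1}\ge1/2$. Its regret therefore reaches $\Omega(1/\Delta)$, whereas that of Algorithm 1 is $O(1)$.

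Our last result shows that the dependence on the variances is optimal.

**Theorem 6** *Fix $v\in[0,1/4]^K$, $\Delta\in(0,1/2]$ and $T\ge K+\sum_iv_i/\Delta^2$. For every algorithm, even one that knows $v$ and $\Delta$, there is a stochastic environment with a unique best arm, $\Delta_{\min}\ge\Delta$ and $\sigma_i^2\le v_i$ for all $i$, in which*

$$\mathcal R_T\ge\frac1{72}\Big(K+\frac1\Delta\sum_{i=1}^Kv_i\Big).$$

The proof is in Section 5.3. On this class of environments, (5) matches the lower bound up to a constant. We do not claim that (5) is optimal for each individual vector of unequal gaps.

## 5. Proofs of the Theorems

By Lemma 2, both upper bounds reduce to estimates of $\mathbb E[S_{T+1}]$. This expectation is finite because $s_t\le1$. Sums over $t$ run from $1$ to $T$ unless stated otherwise.

### 5.1. Proof of Theorem 3

Let $u_t\in[0,1]^K$ be any function of $\mathcal F_t$ and $\ell_t$. We first apply the standard analysis of gradient descent on the square loss (Cesa-Bianchi et al., 1996). For $i=B_t$, expanding the squares gives

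$$(m_{t+1,i}-u_{t,i})^2-(m_{t,i}-u_{t,i})^2=\lambda_t(\ell_{t,i}-u_{t,i})^2-\lambda_t(m_{t,i}-u_{t,i})^2-\lambda_t(1-\lambda_t)e_t^2.$$

The other coordinates of $m_t$ do not move, and $\lambda_t\le1/2$. Also, $\|m-u'\|_2^2-\|m-u\|_2^2\le2\|u'-u\|_1$ for all $m,u,u'\in[0,1]^K$. Summing over $t$ therefore yields

$$\sum_t\lambda_te_t^2\le2\sum_t\lambda_t(\ell_{t,B_t}-u_{t,B_t})^2+2K+4\sum_{t<T}\|u_{t+1}-u_t\|_1.$$

Next, $S_{t+1}^2-S_t^2\le3S_ts_t=96K\lambda_te_t^2$. Given $\mathcal F_t$, the arm $B_t$ is independent of $(\ell_t,u_t)$. Taking expectations and using part 3 of Lemma 1, we obtain

$$\mathbb E[S_{T+1}^2]\le(201K)^2+24\,\mathbb E\sum_{t,i}\min\{Kp_{t,i},\ln K\}(\ell_{t,i}-u_{t,i})^2+384K\,\mathbb E\sum_{t<T}\|u_{t+1}-u_t\|_1.$$

By Lemma 2 and Jensen's inequality, $\mathcal R_T$ is at most $19$ times the square root of the right-hand side. We make three choices of $u_t$.

- A constant vector $u_t=u$ gives $\mathcal R_T=O(K+\sqrt{Q\ln K})$.
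- The choice $u_t=\ell_t$ gives $\mathcal R_T=O(K+\sqrt{K\Lambda})$.
- For $u_t=\mathbf 0$, the middle term is at most $24K\,\mathbb E\sum_t\langle p_t,\ell_t\rangle=24K(L^*+\mathcal R_T)$. Solving for $\mathcal R_T$ gives $\mathcal R_T=O(K+\sqrt{KL^*})$.

For $T\ge K$ the last bound is $O(\sqrt{KT})$. For $T<K$ we have $\mathcal R_T\le T\le\sqrt{KT}$. ■

### 5.2. Proof of Theorem 4

We use three lemmas, proved in Appendix A. The first replaces the squared prediction errors by the bounds $v_i$ on any predictable set of rounds.

**Lemma 7** *Suppose that (2) holds. Let $\mathcal T\subseteq\{1,\dots,T\}$ be a random set with $\{t\in\mathcal T\}\in\mathcal F_t$ for every $t$. Then*

$$\mathbb E\sum_{t\in\mathcal T}s_t\le8\,\mathbb E\sum_{t\in\mathcal T}\sum_iq_{t,i}\kappa_{t,i}v_i+K+\tfrac12\mathbb E[S_{T+1}].$$

The second is deterministic and is the source of time independence.

**Lemma 8** *For $d\in(0,\infty)^K$ and $a\in[0,\infty)^K$, let $r(p)=\sum_id_ip_i(1-p_i)$ and $h(p)=\sum_ia_i^{1/3}g(p_i)$. For any distributions $p_t$ and any positive numbers $y_t$ with $y_t\le y_{t+1}\le2y_t$,*

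$$\sum_t(y_{t+1}-y_t)\,h(p_t)\,\mathbb 1\big\{y_t\,r(p_t)<h(p_t)^2\big\}\le64\sum_i\frac{a_i}{d_i}.$$

The third controls the variance estimates. Only moments are needed, so there is no union bound over the arms.

**Lemma 9** *Suppose that (2) holds. Then $\mathbb E[1/N_i]\le2v_i$. If $\sigma_i>0$, then $M_i=\max\{N_i,\tau_i/K\}$ satisfies $\mathbb E[M_i^2]\le10^4/\sigma_i^4$.*

**Proof of Theorem 4** Fix $d\in(0,\infty)^K$ and put $r_t=\sum_id_ip_{t,i}(1-p_{t,i})$, so that $\mathbb E\sum_tr_t=\sum_id_in_i$. We will show that

$$\mathbb E[S_{T+1}]=O\Big(K+\sum_i\frac{v_i}{d_i}+\sum_id_in_i\Big).\tag{6}$$

Let $\mathcal T$ be the set of open rounds $t\le T$ with $b_tr_t\ge\rho^2G_t^2$. This set is predictable. We bound $\sum_ts_t$ first outside $\mathcal T$ and then on $\mathcal T$.

*Closed rounds.* If there is a closed round up to time $T$, let $t'$ be the last one. Then

$$\sum_{t\text{ closed}}s_t\le S_{t'}+1-S_1\le S_{t'}<P_{t'}\le P_{T+1}.\tag{7}$$

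If there is none, the bound $P_{T+1}$ holds trivially.

*Rounds with $b_tr_t<\rho^2G_t^2$.* There are none if $\rho=0$. Otherwise, apply Lemma 8 with $a_i=\rho^2$ and $y_t=\rho^{-2/3}b_t$. Here $h(p_t)=\rho^{2/3}G_t$ and $(y_{t+1}-y_t)h(p_t)=s_t$, so

$$\sum_ts_t\,\mathbb 1\{b_tr_t<\rho^2G_t^2\}\le64\sum_i\frac{\rho^2}{d_i}\le64\sum_i\frac{v_i}{d_i}.\tag{8}$$

*Rounds in $\mathcal T$.* By Lemma 7, we need to bound the terms $q_{t,i}\kappa_{t,i}v_i$. From (3),

$$q_{t,i}\kappa_{t,i}\le\frac{g_{t,i}^2}{\beta_{t,i}q_{t,i}}.\tag{9}$$

Call arm $i$ *quiet* if $\sigma_i\le\rho$ and *noisy* otherwise. Quiet arms have $v_i\le3\rho^2$. Noisy arms have $\sigma_i>0$ and $v_i\le3\sigma_i^2$.

For quiet arms, we use $\beta_{t,i}\ge b_t$ and $q_{t,i}\ge g_{t,i}/(4G_t)$ in (9). For $t\in\mathcal T$ this gives

$$\sum_{i\text{ quiet}}q_{t,i}\kappa_{t,i}v_i\le\frac{12\rho^2G_t^2}{b_t}\le12r_t.\tag{10}$$

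A noisy arm $i$ is observed $N_i$ times before round $\tau_i$, and $\{t<\tau_i\}\in\mathcal F_t$. Since $\kappa_{t,i}\le1$, Lemma 9 gives

$$\mathbb E\sum_{t<\tau_i}q_{t,i}\kappa_{t,i}v_i\le v_i\,\mathbb E[N_i]\le300.\tag{11}$$

For a noisy arm and $t\ge\tau_i$, we have $b_t\ge b_{\tau_i}\ge(K/\tau_i)^{1/3}\gamma_{\tau_i}$ by part 5 of Lemma 1. Hence

$$\beta_{t,i}=b_t+N_i^{-1/3}(\gamma_t-\gamma_{\tau_i})\ge M_i^{-1/3}\gamma_t.$$

In words, the common part $b_t$ makes up for the increments that arm $i$ missed while its variance was being estimated. We also have $q_{t,i}\ge M_i^{-1/3}g_{t,i}/(4W_t)$. Since $\zeta_t=W_t/\gamma_t$ in open rounds, (9) gives

$$q_{t,i}\kappa_{t,i}v_i\le4\zeta_t\,v_iM_i^{2/3}g_{t,i}\qquad\text{for }t\in\mathcal T,\ t\ge\tau_i.\tag{12}$$

*Summing the weighted terms.* Define $a_i=1/N_i+v_i^3M_i^2$ for noisy arms and $a_i=1/N_i$ for quiet arms. By Lemma 9, $\mathbb E[a_i]\le10^5v_i$. Put

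$$h_t=\sum_ia_i^{1/3}g_{t,i},\qquad\Gamma=\sum_t\zeta_th_t.$$

The terms in (12) add up to at most $4\Gamma$. Moreover $W_t\le h_t$, so $P_{T+1}\le\Gamma$ and $\zeta_t\le h_t/\gamma_t$.

If $\gamma_tr_t\ge h_t^2$, then $\zeta_th_t\le r_t$. To the remaining rounds we apply Lemma 8 with $y_t=\gamma_t$. The lemma is applied to each sample path, so it does not matter that $a$ is random and depends on the future. We obtain

$$\Gamma\le\sum_tr_t+64\sum_i\frac{a_i}{d_i}.\tag{13}$$

*Conclusion.* Combining (7), (8), (10), (11) and (12) with Lemma 7 gives

$$\tfrac12\mathbb E[S_{T+1}]\le201K+\mathbb E[\Gamma]+64\sum_i\frac{v_i}{d_i}+8\Big(12\sum_id_in_i+300K+4\,\mathbb E[\Gamma]\Big).$$

Together with (13) and $\mathbb E[a_i]\le10^5v_i$, this proves (6). The algorithm does not depend on $d$, so we may take the infimum over $d$. By Lemma 2 this gives (4). The bound $O(K+\sqrt{T\sum_iv_i})$ follows from the Cauchy–Schwarz inequality and $\sum_in_i\le T$.

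Now suppose that (1) holds. We have $n_i\le\sum_t\mathbb E[p_{t,i}]$ and $n_{i^*}\le\sum_t\sum_{i\ne i^*}\mathbb E[p_{t,i}]$. Therefore

$$\sum_{i\ne i^*}\Delta_in_i+\Delta_{\min}n_{i^*}\le2(\mathcal R_T+C).$$

By the Cauchy–Schwarz inequality, (4) becomes $\mathcal R_T=O\big(K+\sqrt{H(\mathcal R_T+C)}\big)$. Solving for $\mathcal R_T$ completes the proof. ■

### 5.3. Proof of Theorem 6

In a stochastic environment the regret is nondecreasing in $T$. We prove two lower bounds and then combine them.

*The term $K$.* Give a uniformly random arm $J$ the constant loss $0$ and all other arms the constant loss $1$. Run the algorithm, with the same internal randomness, also in the environment where all losses are $1$. In the first run, $A_t=J$ is possible only if $J$ is among the arms $B_1,\dots,B_{t-1},A_t$ of the second run. This has probability at most $t/K$. Hence some value of $J$ gives regret at least $\sum_{t=1}^K(1-t/K)\ge K/4$.

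*The variance term.* Let $I=\{i:v_i\ge\Delta\}$ and $V=\sum_{i\in I}v_i$. We show that the regret can be made at least $V/(64\Delta)$, and we may assume $V>0$. The argument is the usual change of measure with a non-uniform prior, as in Cesa-Bianchi and Shamir (2018).

For $|\delta|\le x\le1/4$, let $\nu(x,\delta)$ put masses $2x+\delta$, $1-4x$ and $2x-\delta$ on the points $0$, $1/2$ and $1$. Its mean is $1/2-\delta$ and its variance is at most $x$. For $x\ge\Delta$,

$$\mathrm{KL}\big(\nu(x,0)\,\|\,\nu(x,\pm\Delta)\big)=-2x\ln\Big(1-\frac{\Delta^2}{4x^2}\Big)\le\frac{\Delta^2}x.$$

Consider any round $t$ with $t-1\le V/(16\Delta^2)$. Divergences below refer to the law of the first $t-1$ observations and $A_t$.

Suppose first that $v_j\le V/2$ for all $j\in I$. Under $\mathbb P_0$, let each arm $i$ have law $\nu(v_i,0)$. For $j\in I$, let $\mathbb P_j$ change arm $j$ to $\nu(v_j,\Delta)$, and give this environment prior weight $\pi_j=v_j/V$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ is at most $\Delta^2/v_j$ times the expected number of observations of arm $j$ under $\mathbb P_0$. Thus

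$$\sum_j\pi_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{(t-1)\Delta^2}V\le\frac1{16}.$$

Pinsker's and Jensen's inequalities give $\sum_j\pi_j\mathbb P_j(A_t=j)\le1/2+\sqrt{1/32}\le3/4$.

Suppose instead that $v_j>V/2$ for some $j\in I$. Give one other arm the constant loss $1/2$ and the remaining arms the constant loss $1$. Let arm $j$ have law $\nu(v_j,0)$ under $\mathbb P_0$ and law $\nu(v_j,\pm\Delta)$ under $\mathbb P_\pm$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le1/8$. By Pinsker's inequality and the triangle inequality, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $1/2$. These environments have different best arms, and we give them equal prior weight.

In both cases, $A_t$ is suboptimal with probability at least $1/4$ under the prior. This holds for at least $V/(16\Delta^2)$ rounds $t\le T$, so some environment has regret at least $V/(64\Delta)$.

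Finally, $V\ge\sum_iv_i-K\Delta$, and therefore

$$\max\Big\{\frac K4,\frac V{64\Delta}\Big\}\ge\frac19\cdot\frac K4+\frac89\cdot\frac V{64\Delta}\ge\frac1{72}\Big(K+\frac1\Delta\sum_iv_i\Big).\qquad■$$

## 6. Discussion

We have shown that in decoupled bandits each suboptimal arm need only cost $O(1+\sigma_i^2/\Delta_i)$ over an unlimited horizon, with a similar term for the best arm. This requires no knowledge of the variances and is compatible with minimax optimal and data-dependent adversarial guarantees.

Three questions remain open. The first is to obtain a time-independent bound of the form (5) when several arms are optimal. The second concerns the lower bound on the conditional variances in (2). Our estimates are computed once, so large changes in the variance of one arm are charged to all arms through $\rho$. We do not know whether arm-wise upper bounds on the second moments would suffice. The third is to determine the optimal regret for each pair of a gap vector and a variance vector.

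## Appendix A. Proofs of Auxiliary Lemmas

**Proof of Lemma 7** Let $I_i=[\mu_i-\sqrt{v_i},\mu_i+\sqrt{v_i}]$, and let $\theta_{t,i}\le1$ be the distance from $m_{t,i}$ to $I_i$. By (2) and Minkowski's inequality,

$$\mathbb E_t[(\ell_{t,i}-m_{t,i})^2]\le(2\sqrt{v_i}+\theta_{t,i})^2\le8v_i+2\theta_{t,i}^2.$$

Hence

$$\mathbb E_t[s_t]\le8\sum_iq_{t,i}\kappa_{t,i}v_i+2\sum_iq_{t,i}\kappa_{t,i}\theta_{t,i}^2.\tag{14}$$

Let $u$ be the point of $I_i$ nearest to $m_{t,i}$. If $B_t=i$, then

$$\theta_{t+1,i}^2\le(m_{t,i}+\lambda_te_t-u)^2=\theta_{t,i}^2+2\lambda_te_t(m_{t,i}-u)+\lambda_t^2e_t^2.$$

By (2) and Jensen's inequality, $\mathbb E_t[\ell_{t,i}]\in I_i$. It follows that $(\mathbb E_t[\ell_{t,i}]-m_{t,i})(m_{t,i}-u)\le-\theta_{t,i}^2$.

Put $\Theta_t=(32K/S_t)\sum_i\theta_{t,i}^2$. We have $S_{t+1}\ge S_t$, $(32K/S_t)\lambda_t=\kappa_{t,B_t}$ and $\lambda_t\le1/2$. Therefore

$$\mathbb E_t[\Theta_{t+1}]\le\Theta_t-2\sum_iq_{t,i}\kappa_{t,i}\theta_{t,i}^2+\tfrac12\mathbb E_t[s_t].$$

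Since $\Theta_1\le K$ and $\Theta_{T+1}\ge0$, summing over all $t\le T$ gives

$$2\,\mathbb E\sum_{t,i}q_{t,i}\kappa_{t,i}\theta_{t,i}^2\le K+\tfrac12\mathbb E[S_{T+1}].$$

Summing (14) over $t\in\mathcal T$ and inserting this bound proves the lemma. ■

**Proof of Lemma 8** If $r(p)=0$ then $h(p)=0$, so such rounds contribute nothing. Group the other rounds by the value $\varepsilon\in\{2^k:k\in\mathbb Z\}$ for which $\varepsilon/2<r(p_t)\le\varepsilon$. In group $\varepsilon$ we have $\sum_i(d_i+\varepsilon)p_{t,i}(1-p_{t,i})\le2\varepsilon$. Hölder's inequality then gives

$$h(p_t)\le h_\varepsilon:=(2\varepsilon)^{2/3}\Big(\sum_i\frac{a_i}{(d_i+\varepsilon)^2}\Big)^{1/3}.$$

A round of this group with a nonzero indicator satisfies $y_{t+1}\le2y_t\le4h_\varepsilon^2/\varepsilon$. The intervals $[y_t,y_{t+1})$ are disjoint, so over these rounds their total length is at most $4h_\varepsilon^2/\varepsilon$. The group thus contributes at most

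$$\frac{4h_\varepsilon^3}\varepsilon=16\sum_i\frac{a_i\,\varepsilon}{(d_i+\varepsilon)^2}.$$

It remains to sum over the groups, using

$$\sum_\varepsilon\frac\varepsilon{(d_i+\varepsilon)^2}\le\sum_{\varepsilon\le d_i}\frac\varepsilon{d_i^2}+\sum_{\varepsilon>d_i}\frac1\varepsilon\le\frac4{d_i}.\qquad■$$

**Proof of Lemma 9** We drop the index $i$. The arm is observed infinitely often almost surely, because it is selected with probability at least $1/(4K)$ in every round. Condition on the history up to the moment when it is selected for the $k$-th time, before $Y_k$ is revealed. Since $B_t$ and $\ell_t$ are independent given $\mathcal F_t$, condition (2) has two consequences. The variable $\xi_k=(Y_k-\mu)^2\in[0,1]$ has conditional mean at most $v$, and $(Y_k-Y_{k-1})^2$ has conditional mean at least $\sigma^2$.

For the first claim, note that $\sum_{k\le n}(Y_k-Y_{k-1})^2\le1+4\sum_{k\le n}\xi_k$. Thus $N\le n$ implies $Z:=\sum_{k\le n}\xi_k\ge2$, and in turn

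$$\sum_{k<l\le n}\xi_k\xi_l\ge\frac{Z^2-Z}2\ge1.$$

Each product has expectation at most $v^2$, so $\mathbb P(N\le n)\le n^2v^2$ by Markov's inequality. Hence

$$\mathbb E[1/N]\le\int_0^\infty\min\{1,v^2/y^2\}\,dy=2v.$$

For the second claim, consider any process $X_n$ with $X_0=0$ whose increments lie in $[0,1]$ and have conditional mean at least $\delta\in(0,1]$. Let $\hat n$ be the first time it reaches $9$. Since $e^{-y}\le1-y/2$ on $[0,1]$,

$$\mathbb P(\hat n>n)\le e^9\,\mathbb E[e^{-X_n}]\le e^{9-n\delta/2}.$$

It follows that $\mathbb P(\delta\hat n>y)\le e^{(19-y)/2}$ for all $y\ge0$. Integrating gives $\mathbb E[(\delta\hat n)^2]\le445\le22^2$.

We apply this twice to the running sum of squared differences. Indexed by observations, it has $\delta=\sigma^2$, so $\mathbb E[N^2]\le22^2/\sigma^4$. Indexed by rounds, it has $\delta=\sigma^2/(4K)$ and $\tau=\hat n+1$, so $\mathbb E[\tau^2]\le(23/\delta)^2=92^2K^2/\sigma^4$. The claim follows from $22^2+92^2\le10^4$. ■

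## Appendix B. Analysis in the Follow the Regularized Leader Framework

### B.1. Bounds on the Parameters

Since $q_{t,i}\ge\frac14\max\{p_{t,i},1/K\}$, we have

$$q_{t,i}\ge\tfrac14\,p_{t,i}^\alpha K^{\alpha-1}\qquad\text{for all }\alpha\in[0,1].\tag{15}$$

**Proof of Lemma 1**

1. We have $w_{t,i}\le1$ and $\sum_ip_{t,i}^{2/3}\le K^{1/3}$, which gives the first statement. The second follows from $b_1=S_1K^{-1/3}$ and $s_t/G_t\ge s_tK^{-1/3}$.

2. By part 1, $\kappa_{t,i}\le K^{1/3}p_{t,i}^{4/3}/(S_tq_{t,i}^2)$. Applying (15) with $\alpha=2/3$ gives $\kappa_{t,i}\le16K/S_t\le 1$, and so $\lambda_t\le1/2$. Then $m_{t+1,B_t}$ is a convex combination of $m_{t,B_t}$ and $\ell_{t,B_t}$. By induction $m_t\in[0,1]^K$, so $|e_t|\le1$ and $s_t\le1$.

3. The same bound on $\kappa_{t,i}$, with $\alpha=1/3$ in (15), gives $S_tq_{t,i}\kappa_{t,i}\le4Kp_{t,i}$. Keeping only the second summand in the definition of $\kappa_{t,i}$ gives $S_tq_{t,i}\kappa_{t,i}\le p_{t,i}\ln K/q_{t,i}\le4\ln K$.

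4. From $q_{t,i}\ge g_{t,i}/(4G_t)$ we get $s_t\le16G_t^2/b_t$, so $s_t/G_t\le16K^{1/3}/b_1\le1$. Also $\zeta_t\le K^{1/3}/\gamma_1=1$. Both $b_t$ and $\gamma_t$ are at least $1$, so neither more than doubles in a round.

5. The sequence $P_t$ grows only when $P_t\le S_t$, and then by at most $K^{1/3}\le S_t$. Hence $P_t\le2S_t$. Next, $\gamma_n\zeta_n^2=P_{n+1}-P_n$ for every $n$, so
$$\gamma_{n+1}^{3/2}-\gamma_n^{3/2}\le\tfrac32\sqrt{2\gamma_n}\,\zeta_n=\tfrac3{\sqrt2}\sqrt{P_{n+1}-P_n}.$$
Summing over $n<t$ and applying the Cauchy–Schwarz inequality gives $\gamma_t^{3/2}\le\sqrt K+3\sqrt{tS_t}\le4\sqrt{tS_t}$. Since $S_t\ge200K$, we conclude that $b_t^3\ge S_t^3/K\ge16KS_t\ge(K/t)\gamma_t^3$. ■

### B.2. Analysis of the Stability and Penalty Terms

We bound stability and penalty together, one coordinate at a time. For a concave function $\phi$, let $D_\phi(y,p)=\phi(p)+\phi'(p)(y-p)-\phi(y)\ge0$.

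**Lemma 10** *Let $p\in(0,1)$, $x=p(1-p)$ and $\beta,S>0$. Suppose that $0\le\delta\le\beta/32$ and $|z|\le\beta x^{-1/3}/48$. Put $c=\beta/g(p)^2+S/(p\ln K)$. Then for all $y\in[0,1]$,*

$$-z(y-p)+\delta g(y)-\beta D_g(y,p)-SD_f(y,p)\le2\delta g(p)+\frac{12z^2}c.$$

**Proof of Lemma 10** Writing $u=y(1-y)$, we have $-g''(y)=\frac29(1+2u)u^{-4/3}$ and $-f''(y)=1/(y\ln K)$. If $|y-p|\le x$, then $y\in(0,1)$, $u\le2x$ and $y\le2p$. Since $\frac29\cdot2^{-4/3}\ge\frac1{12}$, Taylor's theorem gives

$$D_g(y,p)\ge\frac{(y-p)^2}{24x^{4/3}},\qquad D_f(y,p)\ge\frac{(y-p)^2}{4p\ln K}\qquad\text{for }|y-p|\le x.\tag{16}$$

The function $D_g(\cdot,p)$ is convex and vanishes at $p$. So (16), applied at $y=p\pm x$, implies

$$D_g(y,p)\ge\frac{|y-p|}{24x^{1/3}}\qquad\text{for }|y-p|\ge x.\tag{17}$$

By concavity, $g(y)\le g(p)+\frac23x^{-1/3}|y-p|$. The last term is at most $g(p)$ if $|y-p|\le x$, and at most $16D_g(y,p)$ otherwise. Hence $\delta g(y)\le2\delta g(p)+\frac\beta2D_g(y,p)$.

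It remains to bound $|z||y-p|-\frac\beta2D_g(y,p)-SD_f(y,p)$. For $|y-p|\ge x$ this is nonpositive, by (17) and the assumption on $z$. For $|y-p|\le x$, (16) shows that it is at most $|z||y-p|-c(y-p)^2/48\le12z^2/c$. ■

**Proof of Lemma 2** Define the potential $\Phi_t(-L)=\max_{y\in\Delta^{K-1}}\{-\langle y,L\rangle-\Psi_t(y)\}$. Put $z_t=\tilde\ell_t-m_t$, $\delta_{t,i}=\beta_{t+1,i}-\beta_{t,i}$, and

$$D_t(y)=\sum_i\big(\beta_{t,i}D_g(y_i,p_{t,i})+S_tD_f(y_i,p_{t,i})\big).$$

The minimizer $p_t$ lies in the relative interior of the simplex. Its first-order condition shows that for every $y\in\Delta^{K-1}$,

$$\begin{aligned}-\langle y,\tilde L_{t-1}+m_t\rangle-\Psi_t(y)&=-\langle p_t,\tilde L_{t-1}+m_t\rangle-\Psi_t(p_t)-D_t(y)\\&\le\Phi_t(-\tilde L_{t-1})-\langle p_t,m_t\rangle-D_t(y).\end{aligned}$$

Since $\sum_if(y_i)\le1$, we also have $\Psi_t(y)-\Psi_{t+1}(y)\le s_t+\sum_i\delta_{t,i}g(y_i)$. Adding the two inequalities, subtracting $\langle y,z_t\rangle$ and maximizing over $y$ gives

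$$\langle p_t,\tilde\ell_t\rangle+\Phi_{t+1}(-\tilde L_t)-\Phi_t(-\tilde L_{t-1})\le s_t+\max_y\Big\{-\langle y-p_t,z_t\rangle+\sum_i\delta_{t,i}g(y_i)-D_t(y)\Big\}.\tag{18}$$

Lemma 10 applies to every coordinate. Indeed, $\delta_{t,i}\le2\le\beta_{t,i}/32$ by Lemma 1, and (15) with $\alpha=1/3$ gives

$$|z_{t,i}|\le\frac1{q_{t,i}}\le4K^{2/3}p_{t,i}^{-1/3}\le\frac{\beta_{t,i}}{50}\big(p_{t,i}(1-p_{t,i})\big)^{-1/3}.$$

Only coordinate $B_t$ of $z_t$ can be nonzero, and for this coordinate the ratio $z^2/c$ in Lemma 10 equals $s_t$. Furthermore, $\sum_i\delta_{t,i}g_{t,i}=s_t+P_{t+1}-P_t$. So the right-hand side of (18) is at most $15s_t+2(P_{t+1}-P_t)$.

We have $\Phi_1(\mathbf 0)\le b_1K^{1/3}+S_1=2S_1$. Since $\Psi_{T+1}$ vanishes at the vertices of the simplex, $\Phi_{T+1}(-\tilde L_T)\ge-\tilde L_{T,i}$ for every arm $i$. Summing (18) over $t$ and using $P_{T+1}\le2S_{T+1}$, we obtain

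$$\sum_t\langle p_t,\tilde\ell_t\rangle-\tilde L_{T,i}\le2S_1+15(S_{T+1}-S_1)+2P_{T+1}\le19S_{T+1}.$$

Finally, $\mathbb E_t[\tilde\ell_t]=\mathbb E_t[\ell_t]$ and $\mathbb E_t[\ell_{t,A_t}]=\langle p_t,\mathbb E_t[\ell_t]\rangle$. Taking expectations proves the lemma. ■
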